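# HOW REMOTE A POINT MUST BE FOR ONE PROJECTION TO SOLVE A RANDOM LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A linear program with a unique solution is solved by projecting the point $-c/\varepsilon$ onto its feasible set, provided that $\varepsilon$ is below a positive threshold. This threshold is studied for problems with $N$ variables, $m$ equations, and independent, continuously distributed costs and pairs of bounds. Given the primal and dual solutions, the optimal basis is shown to have a determinantal law. Two results follow. First, let the constraint matrix be arbitrary and unperturbed, let the costs and nominal bounds lie in $[-1,1]$, let the cost densities be at most $\varphi$, and let each bound be relaxed by an exponential amount of mean $\sigma\le1$. Then the reciprocal threshold is $O(mN\varphi\sigma^{-1/2})$ with probability $0.99$, and the whole projection path has $O(mN\varphi^{2/3}\sigma^{-1/2})$ breakpoints on average. Second, for $n\times n$ transportation problems with equal supplies and demands and identically distributed costs and bounds, under stated regularity conditions, the threshold has exact order $n^{-9/4}$. Its limit law is expressed through Brownian motion on the continuum random tree.*

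**Keywords:** *linear programming, projection, exact regularization, transportation problem, smoothed analysis, random spanning tree.*

## INTRODUCTION

Let $A$ be an $m\times N$ matrix of rank $m$, $1\le m<N$, with columns $a_e$, and write $xy$ for the scalar product. We consider the problem

$$\min_{x\in X}cx,\qquad X=\{x:\ Ax=b,\ l\le x\le u\},\tag{1}$$

together with the projections

$$x(\varepsilon)=P_X(-c/\varepsilon)=\arg\min_{x\in X}\Big\{cx+\frac\varepsilon2\|x\|^2\Big\},\qquad\varepsilon>0.\tag{2}$$

If (1) has a unique solution $x(0)$, then $x(\varepsilon)=x(0)$ exactly when $\varepsilon\le\bar\varepsilon$, for some threshold $\bar\varepsilon\in(0,\infty]$. This fact goes back to Mangasarian and Meyer [2]. Vorontsova and Nurminski [1] proved it for transportation problems with constraints on flows and used it to solve large random instances; see also [3]. They gave no estimate of $\bar\varepsilon$, and their computations deteriorated for very small $\varepsilon$ because of finite precision. The usefulness of the reduction therefore depends on how remote the point has to be.

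González-Sanz and Nutz [4] expressed $\bar\varepsilon$ as an extremum over all vertices of $X$. Friedlander, Kubal, Plan, and Scott [5] estimated it for Gaussian costs through the geometry of normal cones, with explicit bounds for polytopes inscribed in a sphere. Friedlander [6] studied stability radii over 0/1 polytopes and obtained exponential limit laws. Transportation polytopes with generic bounds belong to neither class. Moreover, as an example below shows, random costs alone do not prevent $\bar\varepsilon$ from being exponentially small.

A related quantity is the number of breakpoints of the path $x(\varepsilon)$. Paths of parametric quadratic programs can have exponentially many pieces [7]. The smoothed analyses of the simplex method [8] and the Lasso path [9] perturb the matrix, which would destroy the structure of a transportation problem. The closest results with a fixed matrix concern the shadow-vertex simplex method [10, 11] and the successive shortest path algorithm [12]. In particular, [11] perturbs the bounds and the objective, and its estimate also involves the inverse square root of the bound perturbation. These works do not treat projections.

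This article addresses both questions when the costs and bounds are independent and have densities. Theorem 1 gives the exact joint law of the primal solution, the dual solution, and the active set. Conditioning on an optimal basis is classical [13], and Mordant [14] recently traded costs for prices in the random assignment problem. Here the active bounds are also traded for the primal solution, which makes the law of the basis determinantal.

Under explicit integrability conditions, Theorem 2 bounds the threshold and the expected length of the entire path. The bounds involve no condition number or bit size of $A$. Theorem 3 finds the limit law of $\bar\varepsilon$ for dense random transportation problems with regular, identically distributed data. There are $n^2$ variables, but the required remoteness $1/\bar\varepsilon$ is of order $n^{9/4}$.

## LAW OF THE OPTIMAL BASIS

Throughout, $A$ and $b$ are fixed. The $N$ costs $c_e$ and the $N$ pairs $(l_e,u_e)$ are mutually independent, and $l_e<u_e$. The variables $c_e,l_e,u_e$ have densities $\rho_e,p_e^-,p_e^+$. Put

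$$p_e=p_e^-+p_e^+,\qquad h_e(t)=\mathbf P(l_e<t<u_e).$$

If $X$ is empty, we set $\bar\varepsilon=\infty$ and say that there are no breakpoints.

The *pattern* of $x\in X$ is the partition $(F,L,U)$ of the indices into free variables, variables at their lower bounds, and variables at their upper bounds. For $\varepsilon\ge0$, the point $x$ is optimal if and only if there is $y\in\mathbb R^m$ such that the numbers $w_e=a_ey-\varepsilon x_e$ satisfy

$$c_e=w_e\ \ (e\in F),\qquad c_e\ge w_e\ \ (e\in L),\qquad c_e\le w_e\ \ (e\in U).\tag{3}$$

Almost surely, $\operatorname{rank}A_F=m$ at every point of $X$. Indeed, a nonzero vector orthogonal to the columns of $A_F$ would turn $Ax=b$ into a nontrivial linear equation for the active bounds, and there are only finitely many patterns. Thus $y$ is unique. For $\varepsilon=0$ the solution is almost surely a unique vertex, so its set $F$ is a basis.

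Let $\nu(dx)=\delta(Ax-b)\,dx$, that is, the surface measure on $\{Ax=b\}$ divided by $(\det AA^{\mathrm T})^{1/2}$. Define the following functions of $(x,y)$:

$$\beta_e=h_e(x_e)\rho_e(w_e),\qquad \alpha_e^-=p_e^-(x_e)\int_{w_e}^\infty\rho_e,\qquad \alpha_e^+=p_e^+(x_e)\int_{-\infty}^{w_e}\rho_e,$$

$$\gamma_e=\alpha_e^-+\alpha_e^++\varepsilon\beta_e.$$

A set in the subscript of one of these weights denotes the product over that set. For $|B|=m$ put $D_B=|\det A_B|$.

**THEOREM 1.** Fix $\varepsilon\ge0$. On the event $X\ne\emptyset$, the optimal pattern and the solution $(x,y)$ have the joint density

$$\varepsilon^{|F|-m}\det(A_FA_F^{\mathrm T})\,\beta_F\,\alpha^-_L\,\alpha^+_U\tag{4}$$

with respect to $\nu(dx)\,dy$, where $0^0=1$. The density of $(x,y)$ is

$$\sum_{|B|=m}D_B^2\,\beta_B\,\gamma_{B^c}.\tag{5}$$

For $\varepsilon=0$, the conditional probability of the optimal basis $B$ given $(x,y)$ is proportional to the corresponding term of (5). Given also the pattern, the nonbasic costs are independent, and $c_e$ has the density $\rho_e$ conditioned on the inequality in (3).

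**Proof.** Fix a pattern with $\operatorname{rank}A_F=m$, and with $|F|=m$ if $\varepsilon=0$. Consider the affine map

$$(x,y)\longmapsto(x_{F^c},\ c_F=A_F^{\mathrm T}y-\varepsilon x_F).$$

For fixed $x_{F^c}$, the vector $x_F$ ranges over a translate of $\ker A_F$. The measure $\nu$ is $dx_{F^c}$ times the surface measure on this translate, divided by $(\det A_FA_F^{\mathrm T})^{1/2}$. The orthogonal decomposition $\mathbb R^F=\operatorname{range}A_F^{\mathrm T}\oplus\ker A_F$ shows that the map is bijective and that

$$dx_{F^c}\,dc_F=\varepsilon^{|F|-m}\det(A_FA_F^{\mathrm T})\,\nu(dx)\,dy.$$

Use this map to replace the active bounds and $c_F$ by $(x,y)$. Their densities contribute $p_e^\pm(x_e)$ for $e\notin F$ and $\rho_e(w_e)$ for $e\in F$. The pattern is optimal precisely when $l_e<x_e<u_e$ for $e\in F$ and the inequalities in (3) hold. These conditions involve distinct independent data. This proves (4) and the assertion about nonbasic costs.

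Finally, $\det(A_FA_F^{\mathrm T})=\sum_{B\subset F}D_B^2$ by the Cauchy–Binet formula. For a fixed $B$, every other index is free, lower, or upper, and these three choices sum to $\gamma_e$. This gives (5). ■

## THE THRESHOLD AND THE PROJECTION PATH FOR AN ARBITRARY MATRIX

Call $\varepsilon>0$ a *breakpoint* if the pattern of $x(\cdot)$ is not constant near $\varepsilon$. Let $Z(I)$ be the number of breakpoints in an interval $I$. Put

$$J=\sum_e\int\frac{p_e(t)^2}{h_e(t)}\,dt,\qquad V=\sum_e\int t^2h_e(t)\,dt=\frac13\sum_e\mathbf E(u_e^3-l_e^3),\qquad Q=\mathbf E\|c\|^2,$$

with the convention $0/0=0$.

**THEOREM 2.** Suppose that $\rho_e\le\varphi$ for all $e$ and that $J,V,Q$ are finite. Then, for every $A$, $b$, and $\varepsilon>0$,

$$\mathbf P(\bar\varepsilon\le\varepsilon)\le\mathbf EZ((0,\varepsilon])\le\varepsilon\,(m+1)\,\varphi\sqrt{JV},\tag{6}$$

$$\mathbf EZ((0,\infty))\le3(m+1)\,\varphi^{2/3}J^{1/2}V^{1/6}Q^{1/3}.\tag{7}$$

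**Proof.** 1. *Counting ties.* The path $x(\varepsilon)$ is continuous. So is $y(\varepsilon)$, because free variables stay free locally and $A_F$ has full rank. If all inequalities in (3) are strict at some $\varepsilon$, the pattern is locally constant. Hence at every breakpoint there is a tie $c_e=w_e$ with $e\notin F$. A finite $\bar\varepsilon$ is a breakpoint, since $x$ cannot move while its free set remains a basis. This proves the first inequality in (6).

Fix a pattern and an index $e\notin F$. Solve $Ax=b$ and the equalities in (3) with this pattern. The resulting candidate $(x,y)$ does not depend on $c_e$, and

$$y=(A_FA_F^{\mathrm T})^{-1}(A_Fc_F+\varepsilon A_Fx_F),$$

where $A_Fx_F=b-A_{F^c}x_{F^c}$ is constant. Thus $w_e$ is affine in $\varepsilon$, with slope $-r_e$, where

$$r_e=x_e-a_e^{\mathrm T}(A_FA_F^{\mathrm T})^{-1}A_Fx_F.\tag{8}$$

Condition on all data except $c_e$. Let $I'\subset I$ be the set of $\varepsilon$ at which the candidate satisfies the requirements of the pattern for the other variables. A tie at $e$ occurs in $I'$ with probability $\int_{I'}\rho_e(w_e)|r_e|\,d\varepsilon$.

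Now take expectations and apply the change of variables of Theorem 1 for each $\varepsilon$. We obtain $\mathbf EZ(I)\le\int_Iz(\varepsilon)\,d\varepsilon$. Here $z(\varepsilon)$ is the integral of (4), summed over patterns and over $e\notin F$, with the factor $\alpha_e^\pm$ replaced by $p_e^\pm(x_e)\rho_e(w_e)|r_e|$.

2. *Removing the inverse matrix.* For $|C|=m+1$ and $v\in\mathbb R^N$, let $\Delta_C(v)$ be the determinant of $A_C$ with the row $v_C$ appended. The number $\det(A_FA_F^{\mathrm T})\,r_e$ is the determinant of

$$\begin{pmatrix}A_F&0\\0&1\end{pmatrix}\begin{pmatrix}A_F&a_e\\x_F^{\mathrm T}&x_e\end{pmatrix}^{\mathrm T}.$$

The Cauchy–Binet formula therefore gives

$$\det(A_FA_F^{\mathrm T})\,|r_e|\le\sum_{B\subset F}D_B\,|\Delta_{B\cup e}(x)|.$$

This is a form of the classical representation of a least-squares solution as an average of basic solutions [15]. Put $\lambda_e=p_e(x_e)/h_e(x_e)$, so that $p_e\rho_e=\lambda_e\beta_e$. Summing over patterns as in (5), we get

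$$z(\varepsilon)\le\int\sum_{|C|=m+1}\beta_C\,\gamma_{C^c}\,|\Delta_C(x)|\sum_{e\in C}\lambda_eD_{C\setminus e}\ \nu(dx)\,dy.$$

Since $w=A^{\mathrm T}y-\varepsilon x$, we have $|\Delta_C(x)|=|\Delta_C(w/\varepsilon)|$. Expansion along the last row shows that

$$|\Delta_C(x)|\le\sum_{e\in C}|v_e|D_{C\setminus e}\qquad\text{both for }v=x\text{ and for }v=w/\varepsilon.$$

For a nonnegative function $g$ of $(x_e,w_e)$, define

$$T_e(g)=\int g\sum_{B\not\ni e}D_B^2\,\beta_B\,\gamma_{(B\cup e)^c}\ \nu(dx)\,dy.$$

Apply the Cauchy–Schwarz inequality to the two sums of $m+1$ terms, and then to the outer sum and integral. The result is

$$z(\varepsilon)\le(m+1)\Big(\sum_eT_e(\lambda_e^2\beta_e)\Big)^{1/2}\Big(\sum_eT_e(v_e^2\beta_e)\Big)^{1/2}.\tag{9}$$

3. *Deleting one variable.* If no basis omits $e$, then $T_e=0$. Otherwise, fix $x_e=t$. By (5), the sum in $T_e$ is the density of the solution of the problem with column $e$ deleted and right-hand side $b-ta_e$. Denote the multiplier of that problem by $y(t)$, and put $w_e(t)=a_ey(t)-\varepsilon t$. Then

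$$T_e(g)=\mathbf E\int g(t,w_e(t))\,dt,$$

where the integral is over those $t$ for which the smaller problem is feasible. It follows that

$$\sum_eT_e(\lambda_e^2\beta_e)\le\varphi J,\qquad\sum_eT_e(x_e^2\beta_e)\le\varphi V.$$

The optimal value of the smaller problem is convex in $t$ and has the subgradient $-a_ey(t)$. Hence $|w_e(t)-w_e(t')|\ge\varepsilon|t-t'|$. Using $h_e\le1$, we obtain

$$T_e(w_e^2\beta_e)\le\varepsilon^{-1}\int w^2\rho_e(w)\,dw=\varepsilon^{-1}\mathbf Ec_e^2.$$

Substitution into (9) gives

$$z(\varepsilon)\le(m+1)\sqrt{\varphi J}\ \min\big\{\sqrt{\varphi V},\ \varepsilon^{-3/2}\sqrt Q\big\}.$$

The first term of the minimum yields (6). The integral of the minimum over $(0,\infty)$ equals $3(\varphi V)^{1/6}Q^{1/3}$, which yields (7). ■

**COROLLARY.** Take any problem (1) with bounds in $[-1,1]$. Relax each bound by an independent exponential amount of mean $\sigma\le1$. Let the costs be independent of one another and of the bounds, with values in $[-1,1]$ and densities at most $\varphi$. Then

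$$\mathbf P(\bar\varepsilon\le\varepsilon)\le5\varepsilon(m+1)N\varphi\,\sigma^{-1/2},\qquad\mathbf EZ((0,\infty))\le7(m+1)N\varphi^{2/3}\sigma^{-1/2}.$$

**Proof.** Outside the nominal interval $p_e=h_e/\sigma$, and inside it $p_e=0$. Thus $J=2N/\sigma$. Also $V\le32N/3$ and $Q\le N$. ■

The second estimate has an algorithmic meaning. Suppose that the origin is feasible for the nominal problem. Then all variables are free for large $\varepsilon$, so the beginning of the path is explicit. Almost surely there is only one tie at each breakpoint, because two ties would put a pair of costs on a line determined by the other data. The path can therefore be followed to the exact solution of the perturbed problem with a bounded number of linear systems per breakpoint.

**Example.** The perturbation of the bounds cannot be omitted. Let $\Pi$ be a regular $2^k$-gon with center $(1/2,0)$ and circumradius $1/2$. Put $\varepsilon=2^{-k/2}$, and fix a planar cost with $c_2\ne0$.

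If the optimal vertex $v$ also solves (2), then $-c$ and $-c-\varepsilon v$ lie in one normal cone, whose angle is $2\pi2^{-k}$. But $v\to(1/2,0)-c/(2\|c\|)$ as $k\to\infty$. The angle between these two vectors is therefore asymptotic to $\varepsilon|c_2|/(2\|c\|^2)$, a contradiction for large $k$.

The polygon $\Pi$ is the projection onto two coordinates of a polytope of the form (1) with $N=O(k)$ [16, 17]. Rescale all the other variables by a factor $\eta$. As $\eta\to0$, the solutions of (1) and (2) converge to their planar counterparts. Hence, for sufficiently small $\eta=\eta(k)$ and $c$ uniform on $[-1,1]^N$, we have $\bar\varepsilon<2^{-k/2}$ with probability tending to one.

## LIMIT LAW FOR PROBLEMS OF TRANSPORTATION TYPE

Consider $n$ suppliers (rows $i$) and $n$ consumers (columns $j$), with the constraints

$$\sum_jx_{ij}=\tau n,\qquad\sum_ix_{ij}=\tau n,\qquad l_{ij}\le x_{ij}\le u_{ij}.\tag{10}$$

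After one redundant equation is deleted, the bases are the spanning trees of the complete bipartite graph, and each has $D_B=1$.

Let the costs have one common law and the pairs of bounds another, both independent of $n$. We drop the subscripts of their densities and make three assumptions.

(a) $0\le l<u\le1$, and $h\le Cp$ for some constant $C$.

(b) $\mathbf El<\tau<\mathbf Eu$. Put $\theta=(\tau-\mathbf El)/\mathbf E(u-l)$.

(c) The density $\rho$ is continuous and positive at the point $w_*$ defined by $\mathbf P(c<w_*)=\theta$.

Denote by $\bar x$ and $s^2$ the mean and variance of the probability density $h/\int h$. For example, the assumptions hold if $c$ is uniform, $(l,u)$ is the ordered pair of two independent uniform points of $[0,1]$, and $1/3<\tau<2/3$. In that case $s^2=1/20$.

Let $\mathcal T$ be Aldous's continuum random tree with mass measure $\mu$ [18]. We use the following description. For $k\ge2$, the subtree spanned by $k$ independent $\mu$-distributed points is a binary tree with $k$ labeled leaves. For each shape, its $2k-3$ branch lengths have density $\ell e^{-\ell^2/2}$, where $\ell$ is their sum.

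Let $W$ be Brownian motion indexed by $\mathcal T$. Given the tree, its increments along disjoint branches are independent centered normal variables with variances equal to the lengths. Put

$$G=\iint|W(a)-W(a')|\,\mu(da)\,\mu(da').$$

Then $0<G<\infty$ almost surely. Up to normalization, $G$ is the mean absolute difference of the integrated super-Brownian excursion [19].

**THEOREM 3.** Under (a)–(c), problem (10) is feasible with probability tending to one, and for every $t>0$,

$$\lim_{n\to\infty}\mathbf P\big(2^{1/4}\rho(w_*)\,s\,n^{9/4}\,\bar\varepsilon\ge t\big)=\mathbf Ee^{-tG}.$$

Continuum limits of random spanning trees [20, 21] and of random walks indexed by trees [22] are well known. Here the edge weights and the increments both depend on the optimal solution, so we prove the required limit directly.

**Proof.** All primal and dual solutions below refer to $\varepsilon=0$. We repeatedly use a consequence of Hoeffding's inequality and the union bound. Let $g_{ij}$ be a fixed bounded function of $(c_{ij},l_{ij},u_{ij})$. With probability tending to one, the following estimates hold uniformly:

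- every row sum and column sum is $n\mathbf Eg+o(n)$;
- the scalar product of two distinct rows, or of two distinct columns, is $n(\mathbf Eg)^2+o(n)$;
- the sum over every rectangle $R\times R'$ is $|R||R'|\mathbf Eg+o(n^2)$.

1. *All prices are close to $w_*$.* Put $x_e^\circ=u_e$ if $c_e<w_*$, and $x_e^\circ=l_e$ otherwise. Then $\mathbf Ex_e^\circ=\tau$. Write the dual variables as $w_{ij}=w_*+f_i-f_j$, where $f$ is a function on the $2n$ vertices. The concave dual objective is

$$\Psi(f)=\sum_e\Big(\tau w_e+\min_{l_e\le t\le u_e}(c_e-w_e)t\Big).$$

It satisfies

$$\Psi(f)-\Psi(0)=\sum_e(w_e-w_*)(\tau-x_e^\circ)-\sum_e(u_e-l_e)|c_e-w_e|\,\mathbf 1\{c_e\text{ lies between }w_*\text{ and }w_e\}.\tag{11}$$

Fix $\delta>0$, and maximize $\Psi$ subject to $\max f-\min f\le11\delta$. The first sum in (11) is $o(n^2)$ by the row and column estimates. Hence the second sum is $o(n^2)$ at the maximizer. The arrays

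$$g^+=(u-l)\mathbf 1\{w_*<c<w_*+\delta\},\qquad g^-=(u-l)\mathbf 1\{w_*-\delta<c<w_*\}$$

have positive means. Thus every rectangle on which $w_e-w_*\ge2\delta$ has $o(n^2)$ entries, and so does every rectangle on which $w_e-w_*\le-2\delta$.

Let $f_0$ be a median of $f$ over the columns. It follows that all but $o(n)$ rows have $|f_i-f_0|<2\delta$. Consequently, all but $o(n)$ columns have $|f_j-f_0|<4\delta$.

Suppose that a row has $f_i>f_0+5\delta$. Then $w_{ij}>w_*+\delta$ for all but $o(n)$ columns. The left derivative of $\Psi$ in $f_i$ is at most

$$\tau n-\sum_jx_{ij}^\circ-\sum_jg_{ij}^++o(n)<0.$$

Lowering $f_i$ would improve $\Psi$ without violating the constraint. Low rows, high columns, and low columns are excluded in the same way. Therefore $\max f-\min f\le10\delta$, and $f$ is an unconstrained maximizer. By duality, (10) is feasible. Since the prices are unique and $\delta$ is arbitrary,

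$$\max_e|w_e-w_*|\to0\quad\text{in probability}.\tag{12}$$

2. *The basis is a weighted spanning tree.* By (12), all but $o(n)$ edges in every row and column are at the same bound in $x$ as in $x^\circ$. In particular, with probability tending to one, every rectangle contains the proportion $1-\theta$ of edges from $L$ and the proportion $\theta$ from $U$, up to $o(n^2)$ edges.

By Theorem 1, given $(x,y)$, the basis $T$ is a spanning tree chosen with probability proportional to $\prod_{e\in T}\kappa_e$, where

$$\kappa_e=\frac{\beta_e}{\gamma_e}=(1+o(1))\,\rho(w_*)\frac{h(x_e)}{q(x_e)},\qquad q=(1-\theta)p^-+\theta p^+.$$

The ratio $h/q$ is bounded by (a), and $q$ is the density of $x_e^\circ$. Put

$$d_v=\sum_{v'}\kappa_{vv'},\qquad K(v,v')=\kappa_{vv'}/d_v,\qquad d=n\rho(w_*)\int h.$$

The array estimates, applied to $x^\circ$, show that with probability tending to one the following hold uniformly:

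$$d_v=(1+o(1))d,\qquad K(v,v')=O(1/n),\qquad K^2(v,v')=(1+o(1))/n,\tag{13}$$

the last for distinct vertices on the same side. In addition, the flow on an edge drawn from $K(v,\cdot)$ has mean $\bar x+o(1)$ and variance $s^2+o(1)$. These properties depend only on $(x,y)$. In Steps 2–4 we condition on a pair $(x,y)$ that has them.

Let $\pi$ be the stationary law of $K$, and let $\zeta=\pm1$ indicate the side of a vertex. Write $\zeta\pi$ for the entrywise product, and put

$$K_0=K-\mathbf 1\pi^{\mathrm T}+\zeta(\zeta\pi)^{\mathrm T},\qquad\Gamma=I+\sum_{k\ge1}K_0^k-\tfrac12\zeta(\zeta\pi)^{\mathrm T}.$$

By (13), $K_0$ has entries $O(1/n)$, and the absolute row sums of $K_0^2$ are $o(1)$. Hence $\Gamma-I$ has entries $O(1/n)$. Also $(I-K)\Gamma=I-\mathbf 1\pi^{\mathrm T}$, and $\Gamma\operatorname{diag}(d_v)^{-1}$ is symmetric.

Put $\omega(j,i)=x_{ij}-\bar x=-\omega(i,j)$. The drift $\xi(v)=\sum_{v'}K(v,v')\omega(v,v')$ is uniformly $o(1)$, and $\pi\xi=0$ by reversibility. Thus $\chi=\Gamma\xi$ is uniformly $o(1)$, and $(I-K)\chi=\xi$. The corrected increments

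$$\tilde\omega(v,v')=\omega(v,v')+\chi(v')-\chi(v)$$

are bounded and antisymmetric. Under every $K(v,\cdot)$ they have mean exactly zero and variance $s^2+o(1)$.

Define heights $H$, up to a constant, by $H(v')-H(v)=\tilde\omega(v,v')$ on the edges of $T$. The array $H(i)-H(j)+\bar x-\chi(i)+\chi(j)$ is a sum of a row term and a column term, and it agrees with $x$ on $T$. Therefore (8), with $F=T$, gives

$$r_{ij}=-(H(i)-H(j))+O(1).\tag{14}$$

3. *Probability of a subtree.* Let $S$ be a tree with $M$ vertices, and let $\partial$ be its signed incidence matrix. The transfer-current theorem [23] states that

$$\mathbf P(S\subset T)=\prod_{e\in S}\kappa_e\cdot\det\big(\partial^{\mathrm T}\Gamma\operatorname{diag}(d_v)^{-1}\partial\big).$$

Indeed, $\Gamma\operatorname{diag}(d_v)^{-1}$ inverts the weighted Laplacian on vectors with zero sum, up to additive constants.

Put $Y=\operatorname{diag}(d_v)^{-1/2}\partial$. The last determinant equals $\det(Y^{\mathrm T}Y)\det(I+E)$, where $E$ is the compression to a hyperplane of a symmetric $M\times M$ matrix with entries $O(1/n)$. Both the trace and the Frobenius norm of $E$ are $O(M/n)$. Since $I+E$ is positive semidefinite, its determinant is at most $e^{\operatorname{tr}E}=O(1)$. It is $1+o(1)$ when $M=o(n)$.

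The maximal minors of $\partial$ are $\pm1$, so the Cauchy–Binet formula gives

$$\mathbf P(S\subset T)=\det(I+E)\ \frac{\sum_{v\in S}d_v}{\prod_{v\in S}d_v}\prod_{e\in S}\kappa_e.\tag{15}$$

4. *Limit of the heights.* Put $H_n=H/(s(2n)^{1/4})$. Let $v_1,\dots,v_k$ be independent vertices, each uniform on a prescribed side. We claim that the differences $H_n(v_a)-H_n(v_1)$ converge jointly in law to the corresponding differences of $W$ at independent $\mu$-points.

Fix $\delta>0$ and a binary shape with $k$ labeled leaves. Give its branches integer lengths between $\delta\sqrt{2n}$ and $\sqrt{2n}/\delta$, with parities compatible with the prescribed sides. This defines an abstract tree with $M=\ell\sqrt{2n}+1$ vertices.

Map this tree into the graph by placing leaf 1 uniformly on its side and drawing every further vertex from $K(\text{parent},\cdot)$. Denote the law of this map by $\mathbf P_0$. There are $k-1$ vertices without children and $k-2$ vertices with two children. Hence (13) and (15) give, for every injective map $\psi$ with image $S$,

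$$\mathbf P\big(\psi\text{ has leaves }v_1,\dots,v_k,\ S\subset T\big)=(1+o(1))\,Mn^{1-k}\,\mathbf P_0(\psi).\tag{16}$$

Place the vertices one at a time, branch after branch. Let $\mathbf P_1$ be the law obtained by conditioning each step to avoid the vertices already placed. Let $q_t=O(n^{-1/2})$ be the $K$-probability that step $t$ would hit one of them. For injective $\psi$,

$$\mathbf P_0(\psi)=\mathbf P_1(\psi)\prod_t(1-q_t).$$

Under $\mathbf P_1$, each increment of $H$ has conditional mean $O(n^{-1/2})$ and variance $s^2+o(1)$. The conditional characteristic function of an increment of $H_n$, at argument $\lambda$, is therefore $1-(\lambda^2/2+o(1))/\sqrt{2n}$. It follows that the increments along the branches are asymptotically independent normal variables, with variances equal to the rescaled lengths.

Except at the beginning of a branch, the parent used at step $t$ is drawn at step $t-1$. Up to $O(1/n)$, the conditional mean of $q_t$ before that draw is the $K^2$-probability of hitting the placed set. This set has $t/2+O(1)$ vertices on each side, so the conditional mean is

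$$(1+o(1))\frac t{2n}+O(1/n).$$

The centered terms are martingale differences of size $O(n^{-1/2})$, and their sum has variance $O(n^{-1/2})$. Thus, in $\mathbf P_1$-probability,

$$\sum_tq_t=\frac{M^2}{4n}+o(1),\qquad\prod_t(1-q_t)=e^{-\ell^2/2}+o(1).$$

These estimates are uniform in the chosen lengths. Compatible parities form the proportion $2^{1-k}$ of all length vectors, and

$$Mn^{1-k}=(1+o(1))\,2^{k-1}\ell\,(2n)^{-(2k-3)/2}.$$

Summing (16) over the lengths therefore gives a Riemann sum for the density $\ell e^{-\ell^2/2}$, with the required normal increments. The events being summed are disjoint, and their total limiting mass tends to one as $\delta\to0$. This proves the claim.

We also need a moment bound. For a path with any number $M$ of vertices, (15) gives (16) with $k=2$ as an upper bound, up to a constant factor. By the estimate for $K^2$ in (13), a $K$-walk with $M$ vertices is injective with probability $O(e^{-c_0M^2/n})$ for some $c_0>0$. The sum of $\tilde\omega$ along the walk is a martingale with bounded increments, so its fourth moment is $O(M^2)$. The Cauchy–Schwarz inequality yields

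$$\mathbf E\big(H(v_1)-H(v_2)\big)^2=O\Big(\sum_M\frac{M^2}n\,e^{-c_0M^2/(2n)}\Big)=O(\sqrt n).\tag{17}$$

Now put

$$G_n=n^{-2}\sum_{i,j}|H_n(i)-H_n(j)|.$$

If the summands are truncated at a fixed level, every moment converges, by the claim applied to independent row–column pairs. Estimate (17) removes the truncation. Hence $G_n$ converges in law to $G$.

5. *The threshold.* Put

$$G_n'=\frac1{n^2}\Big[\frac1{1-\theta}\sum_{(i,j)\in L}\big(H_n(i)-H_n(j)\big)_++\frac1\theta\sum_{(i,j)\in U}\big(H_n(j)-H_n(i)\big)_+\Big].$$

By (17), after a constant is subtracted, $H_n$ has bounded expected mean square. It can therefore be replaced by a function with a bounded number of values, with arbitrarily small expected mean absolute error. For such a function, both $G_n$ and $G_n'$ are sums over a bounded number of rectangles. The rectangle estimate for $L$ and $U$ in Step 2 shows that $G_n'-G_n\to0$ in probability.

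By (3) and (8), the inequality $\bar\varepsilon\ge\varepsilon$ holds if and only if

$$c_e-w_e\ge-\varepsilon r_e\ \ (e\in L),\qquad c_e-w_e\le-\varepsilon r_e\ \ (e\in U).$$

Given $(x,y)$ and the pattern, these events are independent by Theorem 1. Take

$$\varepsilon=\frac t{2^{1/4}\rho(w_*)\,s\,n^{9/4}}.$$

Since $|r_e|\le2n$, we have $\max_e\varepsilon|r_e|\to0$. By (12) and (c), the failure probabilities for $e\in L$ and $e\in U$ are, uniformly and respectively,

$$(1+o(1))\frac{\rho(w_*)\,\varepsilon\,(-r_e)_+}{1-\theta},\qquad(1+o(1))\frac{\rho(w_*)\,\varepsilon\,(r_e)_+}{\theta}.$$

Their maximum tends to zero, and by (14) their sum is $(1+o(1))tG_n'+o(1)$. The conditional probability that $\bar\varepsilon\ge\varepsilon$ is thus $e^{-tG_n'}+o(1)$ in probability. Taking expectations completes the proof. ■

The proof explains the exponent. Among the $n^2$ reduced costs, the smallest are of order $n^{-2}$. Regularization changes each of them by $\varepsilon$ times an alternating sum of flows around a cycle of the basis. A typical cycle has about $\sqrt n$ edges, so this sum is of order $n^{1/4}$.

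## CONCLUSIONS

When costs and bounds are independent and have densities, the optimal basis has an explicit determinantal law. Under the perturbations of the Corollary, one projection of a polynomially remote point solves the problem with high probability, and the projection path has polynomially many pieces on average, whatever the constraint matrix. For dense transportation problems satisfying (a)–(c), the required remoteness has exact order $n^{9/4}$ and an explicit limit law.

The estimates concern the perturbed problem in exact arithmetic, and the powers of $m$ and $N$ in the Corollary are not claimed to be optimal. Theorem 3 requires both bounds to be continuously distributed. It does not cover constant lower bounds or the particular test generator of [1], in which the supplies and demands are computed from a planted plan.
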